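# Time-inconsistent mean-field optimal stopping: A uniform law of large numbers over barrier rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the law of a stopped diffusion can be replaced by the empirical law of $n$ particles, uniformly over a class of stopping rules rich enough to solve finite horizon optimal stopping problems of mean-field type. For a one-dimensional Itô process with bounded coefficients and volatility bounded away from zero, we prove a uniform law of large numbers over all Root barriers, in Wasserstein distance, with rate $n^{-1/2}(\log n)^{3/4}$. For Brownian motion this rate is exact, including the logarithm. Suppose in addition that the process is a time-homogeneous diffusion with Lipschitz coefficients, and that the criterion is Lipschitz in the law, in a sense which covers the variance. Then optimizing one barrier on the sample gives the value of the time-inconsistent problem at the same rate, and the resulting hitting times approach the set of optimal stopping times. For mean-field diffusions we obtain these conclusions for the problem restricted to barrier rules.

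**Contents.** 1. Introduction. 2. Optimal stopping of particles at a common barrier. 3. Convergence results. 4. Optimal stopping of Markov diffusions. 5. Optimal stopping of mean-field SDEs. References. 6. Appendix.

## 1. Introduction

An optimal stopping problem (OSP) is of mean-field type when its reward is a nonlinear function of the law of the stopped state:
$$Y_0=\sup_{\tau\in\mathcal T_0}J(\mathbb P_{X_\tau}).\tag{1.1}$$
Here $\mathcal T_0$ is the set of stopping times with values in $[0,T]$. The basic example is $\mathbb E[h(X_\tau,\mathbb E[X_\tau])]$. Such problems have no Bellman equation in the state variable. On an infinite horizon, Pedersen [Ped11] and Pedersen and Peskir [PP16] solved variance and mean-variance problems, and Xu and Zhou [XZ13] treated distorted probabilities. On a finite horizon, Talbi, Touzi and Zhang [TTZ24] obtained a relaxed formulation as the limit of multiple stopping problems for $n$ particles.

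Djehiche and Martini [DM23] proposed a limit approach which keeps a single hitting time. One replaces $\mathbb E[X_\tau]$ by an empirical mean, solves the particle problem by a hitting time, and lets $n\to\infty$. Since one optimizes after taking the empirical mean, this requires a law of large numbers that is uniform in the stopping rule. That is the role of estimate (3.4) in [DM23]. We ask:

*Is there a class of stopping rules which is large enough to solve every problem (1.1), and over which the law of large numbers is uniform? If so, at what rate?*

The two obvious candidates fail.

**(a) A common time.** In [DM23], all particles are evaluated at a stopping time of the first one. Their mean then converges to $\mathbb E[X_s]|_{s=\tau}$ instead of $\mathbb E[X_\tau]$, and this can change the value. Take $X_t=W_t+t$, $T=2$ and the reward
$$(X_\tau-\mathbb E[X_\tau])^2\mathbf 1_{\{\tau<2\}}+W_2^2\mathbf 1_{\{\tau=2\}}.$$
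The drift cancels in $X^1_\tau-\frac1n\sum_jX^j_\tau$, so the particle values converge to $\sup_\tau\mathbb E[W_\tau^2]=2$. Now let $\tau=1$ on $A=\{W_1<-1\}$ and $\tau=2$ otherwise. On $A$ the reward is
$$(W_1-1+\mathbb P(A))^2>W_1^2+1=\mathbb E[W_2^2\mid W_1],$$
so the true value exceeds $2$. Thus the convergence asserted in [DM23, Section 5] does not hold in general. We use no result of that paper.

**(b) A common arbitrary rule.** Suppose that each particle stops when it enters one closed subset of time-space, chosen after seeing the sample. For Brownian particles and rational $t_j\in(0,T)$, the set $\{(t_j,W^j_{t_j}):j\le n\}$ stops particle $j$ at time $t_j$. The supremum of the empirical mean is therefore $\frac1n\sum_j\max_{t\le T}W^j_t$. It tends to $\sqrt{2T/\pi}$, whereas $\mathbb E[W_\tau]=0$.

The purpose of this paper is to show that the barriers of Root [Roo69] answer the question. Each particle stops at its own time
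$$\tau_r(X^j)=\inf\{t\ge0:\ t\ge r(X^j_t)\},$$
where $r:\mathbb R\to[0,T]$ is any lower semicontinuous function. Let $\mu_r^n$ be the empirical law of the stopped particles and $\mu_r$ the true law. For a one-dimensional Itô process with bounded coefficients and volatility bounded away from zero, Theorem 3.1 gives
$$\mathbb E\Big[\sup_r\,\mathcal W_1(\mu_r^n,\mu_r)\Big]\le C\,\frac{(\log n)^{3/4}}{\sqrt n},\qquad n\ge2,\tag{1.2}$$
where $\mathcal W_1$ is the Wasserstein distance. Theorem 3.4 gives a matching lower bound for Brownian motion, already for the empirical mean.

For time-homogeneous diffusions, the theorems of Root and Rost [Ros76] show that barriers produce every law occurring in (1.1). Hu, Obłój and Zhou [HOZ23] used this reduction in a finite horizon gambling problem. Combined with (1.2), it yields a limit approach in which both the values and the hitting times converge (Theorem 4.1).

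Earlier convergence results for stopping rules fitted to a sample concern discrete time and expected rewards, and control the complexity of the rule. Belomestny [Bel11] assumes an entropy bound on the stopping regions. Ciocan and Mišić [CM22] use trees of bounded depth, and show that convergence fails without that bound. Sturt [Stu23] regularizes by robust optimization. In (1.2) time is continuous, the barrier may have infinitely many spikes, and there is no tuning parameter. We are not aware of an earlier uniform law over all barriers, even without a rate.

The exponent $3/4$ is that of the planar matching theorems of Shor [Sho86], Leighton and Shor [LS89] and Rhee and Talagrand [RT88]. We use the chaining results by which Talagrand [Tal14] explains it. They apply here because we index a barrier by the distribution function of $\mu_r$, which is a monotone planar curve however irregular $r$ is. A pathwise comparison then handles the scales below the reach of chaining, and a change of measure handles the unbounded state space.

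Section 2 formulates the particle problem. Section 3 proves (1.2), its sharpness, and the convergence of values and stopping times. Sections 4 and 5 treat Markov and mean-field diffusions. The appendix contains two technical lemmas and the quoted chaining results.

We use the same reward at $T$ as before $T$, and we do not consider recursive utilities. The restriction to one dimension is necessary. In higher dimensions Brownian motion does not hit points, so the argument in (b) applies to the barrier made of the half-lines $[t_j,\infty)\times\{W^j_{t_j}\}$.

### Notation

$W$ is a one-dimensional Brownian motion, and $\mathcal T_0$ refers to its completed filtration.

- $\mathcal P$ is the set of laws on $\mathbb R$ with all exponential moments.
- For $\kappa\ge0$, $d_\kappa(\mu,\nu)=\sup\int f\,d(\mu-\nu)$, over locally Lipschitz $f$ with $f(0)=0$ and $|f'(x)|\le e^{\kappa|x|}$. Thus $\mathcal W_1=d_0\le d_\kappa$.
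- $\ell_n=\log(n+1)$ and $\varepsilon_n=\ell_n^{3/4}/\sqrt n$.
- For a class $\mathcal H$ of functions of a path,
$$\mathrm{Rad}_n(\mathcal H;Z)=\mathbb E\sup_{F\in\mathcal H}\Big|\sum_{j=1}^ne_jF(Z^j)\Big|,$$
where the $Z^j$ are independent copies of $Z$ and the $e_j$ are independent fair signs. By symmetrization, $\mathbb E\sup_{\mathcal H}|\sum_j(F(Z^j)-\mathbb EF(Z))|\le2\,\mathrm{Rad}_n(\mathcal H;Z)$.

## 2. Optimal stopping of particles at a common barrier

A *barrier* is a lower semicontinuous function $r:\mathbb R\to[0,\infty]$. For a continuous path $w$, put
$$\tau_r(w)=\inf\{t\ge0:t\ge r(w_t)\},\qquad S_r(w)=w_{\tau_r(w)}.$$
When $\tau_r$ is finite, we have $\tau_r\ge r(S_r)$. Let $\mathcal R_T$ be the set of barriers bounded by $T$. Given $X$ and copies $X^1,X^2,\dots$, all independent, set
$$\mu_r=\mathbb P_{S_r(X)},\qquad\mu_r^n=\frac1n\sum_{j=1}^n\delta_{S_r(X^j)}.$$

**Assumption 2.1.**

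(i) $X_t=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s$, where $b,\sigma$ are progressively measurable, $|b|\le B$ and $B^{-1}\le\sigma\le B$, for some $B\ge1$.

(ii) $J:\mathcal P\to\mathbb R$ satisfies $|J(\mu)-J(\mu_r)|\le C_J\,d_\kappa(\mu,\mu_r)$ for some $C_J,\kappa\ge0$, all $\mu\in\mathcal P$ and all $r\in\mathcal R_T$.

Other deterministic starting points reduce to $0$ by translation. A process given only on $[0,T]$ is continued with $b=0$ and $\sigma=1$. Condition (ii) holds with $\kappa=0$ for the reward $\mathbb E[h(X_\tau,\mathbb E[X_\tau])]$ with $h$ Lipschitz.

The barrier problem and its particle version are
$$Y_0^{\mathcal R}=\sup_{r\in\mathcal R_T}J(\mu_r),\qquad Y_0^n=\sup_{r\in\mathcal R_T}J(\mu_r^n).\tag{2.1}$$

### 2.1. Existence of an optimal barrier

Identify $r$ with the closed set $\{(t,x):t\ge r(x)\}$. Kuratowski convergence of closed sets makes $\mathcal R_T$ compact and metrizable. The map $(r,w)\mapsto\tau_r(w)$ is lower semicontinuous, so $S_r(w)$ is jointly Borel.

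Hence our suprema are measurable for the completed probability. There is also a universally measurable function $\hat r_n$ of the particles such that
$$J(\mu^n_{\hat r_n})\ge Y_0^n-1/n;\tag{2.2}$$
see [BS78, Propositions 7.47 and 7.50].

The next statement uses the classical arguments of Root [Roo69] and Loynes [Loy70].

**Proposition 2.2.** *Under Assumption 2.1, the maps $r\mapsto\tau_r(X)\in L^1$ and $r\mapsto J(\mu_r)$ are continuous on $\mathcal R_T$. In particular, the set $\mathcal R^*$ of maximizers for $Y_0^{\mathcal R}$ is nonempty. If $\mu_r=\mu_{r'}$, then $\tau_r(X)=\tau_{r'}(X)$ a.s.*

*Proof.* Let $r_k\to r$ and $\tau=\tau_r(X)$. There are points $(t_k,x_k)\to(\tau,X_\tau)$ with $t_k\ge r_k(x_k)$. By the law of the iterated logarithm, a.s. for every $\delta>0$ there are $s_1,s_2\in(\tau,\tau+\delta)$ with $X_{s_1}<X_\tau<X_{s_2}$. For large $k$, the path visits $x_k$ between these two times, and both exceed $t_k$. Together with lower semicontinuity, this gives $\tau_{r_k}(X)\to\tau$ a.s. Since $\max_{t\le T}|X_t|$ has Gaussian tails, dominated convergence gives both continuity statements.

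Now suppose $\mu_r=\mu_{r'}$, and let $\tau'=\tau_{r'}(X)$ and $D=\{r<r'\}$. If $X_{\tau'}\in D$, then $\tau\le\tau'$. If $X_\tau\notin D$, then $\tau'\le\tau$. Hence $\{X_{\tau'}\in D\}\subset\{X_\tau\in D\}$, and these events have equal probability. It follows that $X_{\tau\wedge\tau'}$ also has law $\mu_r$. Since $e^{kX}$ has strictly positive drift for $k>2B^3$, we get $\tau=\tau\wedge\tau'=\tau'$ a.s. ∎

## 3. Convergence results

### 3.1. Convergence of the particle system

Our first main result is the following uniform law.

**Theorem 3.1.** *Let Assumption 2.1(i) hold and let $\kappa\ge0$. There is $C=C(B,T,\kappa)$ such that*
$$\mathbb E\Big[\sup_{r\in\mathcal R_T}d_\kappa(\mu_r^n,\mu_r)\Big]\le C\varepsilon_n,\qquad n\ge1.$$

We first work in a bounded interval. Fix an integer $L\ge1$, a number $\Lambda\ge\Lambda_0:=B^3$, and a process
$$dZ_t=\theta_t\sigma_t^2\,dt+\sigma_t\,dW_t,\qquad Z_0=0,\qquad B^{-1}\le\sigma\le B,\quad-\Lambda_0\le\theta\le\Lambda,\tag{3.1}$$
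on an arbitrary filtered probability space.

The letter $K$ denotes a quantity $Ce^{cL}$, which may change from line to line. Here $C$ depends on $(B,T,\Lambda)$, while **$c$ depends only on $B$**. This distinction will let us remove the restriction to a bounded interval.

Call a barrier *discrete* if it vanishes outside $(-L,L)$ and is finite at only finitely many points of $(-L,L)$. Write $\nu_r$ for the law of $S_r(Z)$. We use two facts proved in the appendix (Lemmas 6.1 and 6.2).

First, if $Z$ stays in $[u,v]\subset[-L,L]$ between two stopping times $\rho\le\rho'$, with $u,v$ known at time $\rho$, then
$$\mathbb E[\langle Z\rangle_{\rho'}-\langle Z\rangle_\rho\mid\mathcal F_\rho]\le K(Z_\rho-u)(v-Z_\rho).\tag{3.2}$$
In particular, $Z$ leaves $(-L,L)$ a.s. Second, for discrete $r,r'$,
$$\mathbb E|S_r(Z)-S_{r'}(Z)|^2\le K\,d_0(\nu_r,\nu_{r'}).\tag{3.3}$$

Let $\mathcal R_T^L$ consist of the $r\in\mathcal R_T$ which vanish outside $(-L,L)$. Let $\eta$ be the reciprocal of a positive integer and put $\Delta=\eta^4$. For $r\in\mathcal R_T^L$, define discrete barriers $r^\pm$ by
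$$r^+(y)=\Delta\Big\lfloor\frac1\Delta\min_{[y-2\eta,\,y-\eta]}r\Big\rfloor,\qquad r^-(y)=\Delta\Big\lfloor\frac1\Delta\min_{[y+\eta,\,y+2\eta]}r\Big\rfloor$$
for $y\in\eta\mathbb Z\cap(-L,L)$, and by $r^\pm=\infty$ elsewhere in $(-L,L)$.

Call a path from $0$ *good* if it leaves $(-L,L)$ and $|w_t-w_s|\le\eta$ whenever $s\le T$ and $0\le t-s\le\Delta$.

A small change of barrier can move a stopped particle a long way. The next lemma shows that the direction of such moves can be controlled.

**Lemma 3.2.** *For every $r\in\mathcal R_T^L$ and every good path,*
$$S_{r^+}-2\eta\le S_r\le S_{r^-}+2\eta.\tag{3.4}$$
*Moreover, $|\mathbb E[S_{r^-}(Z)-S_{r^+}(Z)]|\le K\eta$ and $\mathbb P(Z\text{ is not good})\le K\eta$.*

*Proof.* Write $\tau,\tau^\pm$ for the hitting times, $x=S_r$ and $y=S_{r^+}$. Suppose that $y>x+2\eta$.

If $\tau<\tau^+$, choose a grid point $y'\in[x+\eta,x+2\eta]$. Then $r^+(y')\le r(x)\le\tau$. The path visits $y'$ during $(\tau,\tau^+)$, which contradicts the definition of $\tau^+$.

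If $\tau^+<\tau$, then $\tau^+<T$ and $y\in(-L,L)$. So there is $z\in[y-2\eta,y-\eta]$ with $r(z)\le\tau^++\Delta$. The path stays at or above $z$ on $[\tau^+,\tau^++\Delta]$, and $x<z$. It therefore visits $z$ during $[\tau^++\Delta,\tau)$, which contradicts the definition of $\tau$.

This proves the first inequality in (3.4). The second is symmetric.

Next, on $\{\tau^+<\tau^-\}$ put $u=(Z_{\tau^+}-3\eta)\vee(-L)$. The definitions give $r^-(u)\le\tau^+$, so $Z$ stays in $[u,L]$ on $[\tau^+,\tau^-]$. A symmetric statement holds on $\{\tau^-<\tau^+\}$. By (3.1) and (3.2),
$$|\mathbb E[Z_{\tau^-}-Z_{\tau^+}]|\le\Lambda\,\mathbb E|\langle Z\rangle_{\tau^-}-\langle Z\rangle_{\tau^+}|\le K\eta.$$

Finally, apply the Burkholder–Davis–Gundy inequality with sixth moments on the intervals $[i\Delta,(i+2)\Delta]$, $i\Delta\le T$. This bounds the probability of a bad path by $C\Delta^{-1}\Delta^3\eta^{-6}=C\eta^2$. ∎

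Let $\mathcal H_L$ be the class of functions $f\circ S_r$, where $r\in\mathcal R_T^L$ and $f$ is $1$-Lipschitz on $[-L,L]$ with $f(0)=0$.

**Proposition 3.3.** *For all $n\ge1$, $\mathrm{Rad}_n(\mathcal H_L;Z)\le K\sqrt n\,\ell_n^{3/4}$.*

*Proof. Step 1: reduction to a finite class.* Take $1/\eta=\lceil\sqrt{n/\ell_n}\rceil$. Let $\mathcal S$ be the set of all the barriers $r^\pm$. Let $\mathcal G$ be an $\eta$-net, in the supremum norm, of the functions $f$. We choose it to contain $0$ and the identity, with $\log|\mathcal G|\le CL/\eta$. Since $|\mathcal S|\le(1+T/\Delta)^{2L/\eta}$,
$$\log|\mathcal S|+\log|\mathcal G|\le K\sqrt{n\ell_n}.\tag{3.5}$$
Put $\mathcal H'=\{g\circ S_r:g\in\mathcal G,\ r\in\mathcal S\}$.

If $\|f-g\|_\infty\le\eta$, then (3.4) gives, on every path that leaves $(-L,L)$,
$$|f(S_r)-g(S_{r^+})|\le S_{r^-}-S_{r^+}+7\eta+4L\,\mathbf 1_{\{\text{not good}\}}.$$
Sum this over the particles and take the supremum. Both $S_{r^+}$ and $S_{r^-}$ belong to $\mathcal H'$. Centering them, and using symmetrization and Lemma 3.2, we obtain
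$$\mathrm{Rad}_n(\mathcal H_L;Z)\le5\,\mathrm{Rad}_n(\mathcal H';Z)+Kn\eta,\qquad n\eta\le\sqrt{n\ell_n}.\tag{3.6}$$

*Step 2: the geometry of the finite class.* Rescale $[-L,L]$ to $[0,1]$. For $r\in\mathcal S$, the graph of the distribution function of $\nu_r$, with its jumps filled in, is a monotone curve from $(0,0)$ to $(1,1)$.

Under $(x,y)\mapsto(\frac{x+y}2,\frac{y-x}2)$ this curve becomes the graph of a piecewise linear $1$-Lipschitz function $\zeta_r$ on $[0,1]$, vanishing at both ends. Since $d_0$ is the area between distribution functions,
$$d_0(\nu_r,\nu_{r'})=4L\|\zeta_r-\zeta_{r'}\|_1\le4L\|\zeta_r-\zeta_{r'}\|_2.$$
By (3.3),
$$\|g(S_r(Z))-g'(S_{r'}(Z))\|_{L^2}\le\|g-g'\|_\infty+K\|\zeta_r-\zeta_{r'}\|_2^{1/2}.\tag{3.7}$$

*Step 3: chaining.* We use the functional $\gamma_2$ and the results (T1), (T2) stated in the appendix. Let $k_0\ge1$ be minimal with $2^{2^{k_0}}\ge|\mathcal S|$. By (3.5), $k_0\le K\ell_n$.

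For $k<k_0$, pull back to $\mathcal S$ the partitions of (T2). For $k\ge k_0$, use singletons. Let $\delta_k(r)$ be the $L^2$-diameter of the cell of (T2) containing $\zeta_r$. Hölder's inequality gives
$$\sum_{k<k_0}2^{k/2}\delta_k(r)^{1/2}\le k_0^{3/4}\Big(\sum_k\big(2^k\delta_k(r)\big)^2\Big)^{1/4}\le K\ell_n^{3/4}.$$
Dudley's entropy bound gives $\gamma_2(\mathcal G,\|\cdot\|_\infty)\le CL$.

At level $k\ge1$, take the product of the two partitions of level $k-1$. Then (3.7) yields $\gamma_2(\mathcal H',L^2)\le K\ell_n^{3/4}$. By (T1) and (3.5),
$$\mathrm{Rad}_n(\mathcal H';Z)\le K\sqrt n\,\ell_n^{3/4}+K\sqrt{n\ell_n}.$$
The claim follows from (3.6). ∎

*Proof of Theorem 3.1.* For $L\ge1$, let $A_L$ be the set of paths with $L-1\le\max_{t\le T}|w_t|<L$. Let $\rho$ be the first time at which $|w|=L-1$, capped at $T$. Split $A_L$ into $A_L^+$ and $A_L^-$ according as $w_\rho\ge0$ or $w_\rho<0$.

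On $A_L$, a barrier $r\in\mathcal R_T$ may be replaced by $r\mathbf 1_{(-L,L)}\in\mathcal R_T^L$. The test functions of $d_\kappa$ are $e^{\kappa L}$-Lipschitz on $[-L,L]$. Symmetrization therefore gives
$$\mathbb E\sup_rd_\kappa(\mu_r^n,\mu_r)\le\frac2n\sum_{L\ge1}\sum_\pm e^{\kappa L}\,\mathrm{Rad}_n(\mathbf 1_{A_L^\pm}\mathcal H_L;X).\tag{3.8}$$
By reflection it suffices to treat $A=A_L^+$.

Let $M=\int\sigma\,dW$, fix $\lambda>0$, and put
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\lambda M_\rho-\frac{\lambda^2}2\langle M\rangle_\rho\Big).$$
By Girsanov's theorem, under $\mathbb Q$ the process $X$ has the form (3.1), with $\theta_t=b_t/\sigma_t^2+\lambda\mathbf 1_{\{t\le\rho\}}$ and $\Lambda=\Lambda_0+\lambda$.

On $\{X\in A\}$ we have $M_\rho\ge L-1-BT$, so $d\mathbb P/d\mathbb Q\le C_\lambda e^{-\lambda L}$. If this bound exceeds $1$, use $\mathbb Q=\mathbb P$ instead. In either case,
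$$\mathbb P_X|_A\le p\,\mathbb Q_X,\qquad p=1\wedge C_\lambda e^{-\lambda L}.$$

Let $\chi\le1$ be the density of the left side with respect to the right side. Take independent triples $(Z^j,\beta_j,\beta_j')$ as follows: $Z^j$ has law $\mathbb Q_X$; given $Z^j$, the variable $\beta_j'$ is Bernoulli with parameter $\chi(Z^j)$; and $\beta_j$ is an independent Bernoulli variable with parameter $p$.

Then the families $(\mathbf 1_A(X^j)F(X^j))_F$ and $(\beta_j\beta_j'F(Z^j))_F$ have the same law. By the contraction principle for random signs, deleting the factors $\beta_j'$ can only increase the expected supremum. Conditioning on the $\beta_j$ and applying Proposition 3.3, we get
$$\mathrm{Rad}_n(\mathbf 1_A\mathcal H_L;X)\le K\ell_n^{3/4}\,\mathbb E\Big[\Big(\sum_j\beta_j\Big)^{1/2}\Big]\le C_\lambda'\,e^{(c-\lambda/2)L}\sqrt n\,\ell_n^{3/4}.$$
Since $c$ does not depend on $\lambda$, we may choose $\lambda=2(c+\kappa+1)$. The series in (3.8) then converges, and the theorem follows. ∎

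### 3.2. Sharpness of the rate

Our second main result shows that the logarithm in Theorem 3.1 cannot be reduced.

**Theorem 3.4.** *Let $X=W$. There is $c>0$, depending only on $T$, such that for all large $n$,*
$$\mathbb E\Big[\sup_{r\in\mathcal R_T}d_0(\mu_r^n,\mu_r)\Big]\ge\mathbb E\Big[\sup_{r\in\mathcal R_T}\frac1n\sum_{j=1}^nS_r(W^j)\Big]\ge c\,\varepsilon_n.$$

*Proof.* The first inequality holds because each $\mu_r$ is centered. For the second, we take $T=3$, by scaling. In this proof $c$ and $C$ are positive absolute constants.

*Step 1: a family of barriers.* Let $\mathcal B$ consist of the curves $a(t)=t-4+\zeta(t)$, where $\zeta$ is $1$-Lipschitz and vanishes outside $[1,2]$. On $[0,3]$, each such curve is nondecreasing, $2$-Lipschitz, and takes values in $[-4,-1]$. Hence
$$\tau_a=3\wedge\inf\{t:W_t\le a(t)\}$$
is the hitting time of a barrier in $\mathcal R_3$.

Put $d(a,a')^2=\mathbb E|W_{\tau_a}-W_{\tau_{a'}}|^2=\mathbb E|\tau_a-\tau_{a'}|$. We claim that
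$$c\|a-a'\|_1\le d(a,a')^2\le C\|a-a'\|_\infty.\tag{3.9}$$

Let $\bar a=a\vee a'$, so that $\tau_{\bar a}=\tau_a\wedge\tau_{a'}$. If $\tau_{\bar a}=t<3$, then $W_t$ lies at distance $\delta=|a(t)-a'(t)|\le1$ above the lower curve. The remaining time is at most the time needed to descend by $\delta$, capped at $3$. Its mean is at most $C\delta$, which gives the upper bound.

If $t\le2$, the remaining time is at least $1$ with probability at least
$$\mathbb P(W_s>2s-\delta\text{ for all }s\le1)\ge c\delta.$$
Here we used that the minimum of $W_s-2s$ on $[0,1]$ has a density bounded below on $[-1,0]$.

Further, let $[t,t+s]\subset[1,2]$. If $W$ first hits the fixed level $\bar a(t)$ during $(t,t+s]$, then $\tau_{\bar a}\in(t,t+s]$, by monotonicity of $\bar a$. This event has probability at least $cs$. So the law of $\tau_{\bar a}$ dominates $c\,dt$ on $[1,2]$, and the lower bound in (3.9) follows.

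*Step 2: a Gaussian lower bound.* Let $(G_a)_{a\in\mathcal B}$ be centered Gaussian with the covariance of $(W_{\tau_a})$. We adapt the multiscale construction used for planar matching [Sho86, Tal14].

Fix a large even integer $q$ and an integer $N\ge1$, and put $\vartheta=1/(4\sqrt N)$. Start from $\zeta_0=0$. At level $k\le N$, divide $[1,2]$ into $q^k$ equal intervals $I$, on each of which $\zeta_{k-1}$ is affine. Call $I$ *active* if $|\zeta_{k-1}'|\le\frac12$ on $I$. The children of $\zeta_{k-1}$ will have the form
$$\zeta_k=\zeta_{k-1}+\vartheta\sum_{I\text{ active}}\epsilon_I\,\mathrm{dist}(\cdot,I^c),\qquad\epsilon_I=\pm1.$$

These functions are $1$-Lipschitz. By orthogonality of the levels, $\int|\zeta_k'|^2\le N\vartheta^2=1/16$. So at each level the number $m$ of active intervals is at least $q^k/2$.

By the Varshamov–Gilbert bound, we may choose at least $2^{m/8}$ children whose signs differ pairwise in at least $m/8$ places. Two such children are at $L^1$-distance at least $\vartheta q^{-k}/32$. All descendants of a child lie within $\vartheta q^{-k-1}$ of it in the supremum norm.

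In the metric $d$, by (3.9), the children are $c\sqrt{\vartheta q^{-k}}$-separated, and their descendants lie in balls of radius $C\sqrt{\vartheta q^{-k-1}}$. For $q$ large enough, (T3) shows that each level adds at least $c\sqrt{\vartheta q^{-k}}\sqrt{q^k}=c\sqrt\vartheta$ to the expected maximum. The set $\mathcal B_N$ of curves obtained at level $N$ therefore satisfies
$$\mathbb E\max_{a\in\mathcal B_N}G_a\ge cN\sqrt\vartheta\ge cN^{3/4},\qquad\log|\mathcal B_N|\le2q^N.\tag{3.10}$$

*Step 3: return to the particles.* We use Lindeberg's replacement method with a smoothed maximum, as in [Cha05]. Let $\beta=n^{1/8}$, and take the largest $N$ with $2q^N\le\beta$. The function
$$\Phi(z)=\beta^{-1}\log\sum_{a\in\mathcal B_N}e^{\beta z_a}$$
is within $1$ of $\max_az_a$. Its third derivative in a direction $v$ is bounded by $8\beta^2\|v\|_\infty^3$.

Let $\xi^j$ be independent copies of $(W_{\tau_a})_{a\in\mathcal B_N}$, and let $G=(G_a)_{a\in\mathcal B_N}$. Then $\mathbb E\|\xi^j\|_\infty^3\le C$ and $\mathbb E\|G\|_\infty^3\le C\beta^{3/2}$. Replace the $\xi^j$ one at a time by independent copies of $G$. The first two moments agree, so Taylor's formula gives
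$$\Big|\mathbb E\,\Phi\Big(n^{-1/2}\sum_j\xi^j\Big)-\mathbb E\,\Phi(G)\Big|\le C\beta^{7/2}n^{-1/2}\le C.$$
With (3.10), this yields $\mathbb E\max_an^{-1/2}\sum_j\xi_a^j\ge c(\log n)^{3/4}-C$. ∎

### 3.3. Convergence of the values and of the optimal stopping times

Let $\hat r_n$ satisfy (2.2). We apply this barrier to $X$, which is independent of the particles, and put $\hat\tau^n=\tau_{\hat r_n}(X)$. Given the particles, this rule earns $J(\mu_{\hat r_n})$.

**Theorem 3.5.** *Under Assumption 2.1,*
$$\mathbb E|Y_0^n-Y_0^{\mathcal R}|+\mathbb E\big[Y_0^{\mathcal R}-J(\mu_{\hat r_n})\big]\le C\varepsilon_n,$$
*and*
$$\inf_{r\in\mathcal R^*}\mathbb E\big[\,|\hat\tau^n-\tau_r(X)|\ \big|\ X^1,\dots,X^n\big]\longrightarrow0\quad\text{in }L^1.\tag{3.11}$$
*If all $r\in\mathcal R^*$ give the same law $\mu_r$, they give the same stopping time $\tau^*$, and $\mathbb E|\hat\tau^n-\tau^*|\to0$.*

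*Proof.* Put $D_n=\sup_rd_\kappa(\mu_r^n,\mu_r)$. Then
$$|Y_0^n-Y_0^{\mathcal R}|\le C_JD_n,\qquad0\le Y_0^{\mathcal R}-J(\mu_{\hat r_n})\le2C_JD_n+1/n.$$
Theorem 3.1 gives the first claim.

By Proposition 2.2, the function $\delta(r)=\inf_{r'\in\mathcal R^*}\mathbb E|\tau_r(X)-\tau_{r'}(X)|$ is continuous and vanishes on $\mathcal R^*$. On each compact set $\{\delta\ge\epsilon\}$ with $\epsilon>0$, the function $Y_0^{\mathcal R}-J(\mu_r)$ is thus bounded away from zero. Hence $\delta(\hat r_n)\to0$ in probability. Since $\delta\le T$, this gives (3.11). The last claim follows from the uniqueness statement of Proposition 2.2. ∎

## 4. Optimal stopping of Markov diffusions

Let
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0,\tag{4.1}$$
where $b,\sigma$ are Lipschitz, $|b|\le B$ and $B^{-1}\le\sigma\le B$. In this case the restriction to barriers costs nothing.

We use the theorems of Root and Rost in the following form [COT19, Theorems 2.8 and 3.2]. Let $\xi$ be a time-homogeneous martingale diffusion on an interval, started at an interior point $0$. Suppose its diffusion coefficient is locally Lipschitz, of at most linear growth, and positive in the interior. Then every centered law on the closure of the interval is the law of $\xi$ at the hitting time of a barrier. This time minimizes $\mathbb E[(\tau-T)^+]$ among the stopping times $\tau$ which embed the same law and for which $\xi_{\cdot\wedge\tau}$ is uniformly integrable.

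**Theorem 4.1.** *Let $X$ solve (4.1) and let $J$ satisfy Assumption 2.1(ii). Then $\tau_r(X)$ is optimal for (1.1) for every $r\in\mathcal R^*$, and*
$$\mathbb E|Y_0^n-Y_0|+\mathbb E\big[Y_0-J(\mu_{\hat r_n})\big]\le C\varepsilon_n.$$
*The times $\hat\tau^n$ approach these optimal stopping times in the sense of (3.11). If the optimal law in (1.1) is unique, they converge in $L^1$ to an optimal stopping time.*

*Proof.* Let $s$ be the scale function, with $s(0)=0$ and $s'(x)=\exp(-\int_0^x2b/\sigma^2)$. The process $\xi=s(X)$ has diffusion coefficient $(s'\sigma)\circ s^{-1}$, whose derivative $(\sigma'-2b/\sigma)\circ s^{-1}$ is bounded. So $\xi$ is a square-integrable martingale to which the quoted result applies.

Given $\tau\in\mathcal T_0$, embed the law of $\xi_\tau$ by a barrier $\tilde r$. Since $\mathbb E[(\tau-T)^+]=0$, the hitting time of $\tilde r$ is at most $T$. Hence $r=T\wedge(\tilde r\circ s)$ belongs to $\mathcal R_T$ and $\mu_r=\mathbb P_{X_\tau}$. Thus $Y_0=Y_0^{\mathcal R}$, and Theorem 3.5 applies. ∎

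The rate for $\mathbb E|Y_0^n-Y_0|$ cannot be improved under these assumptions. Indeed, for $X=W$ and $h(x,m)=m$ we have $Y_0=0$, while $\mathbb E[Y_0^n]\ge c\varepsilon_n$ for large $n$ by Theorem 3.4. We do not claim that the bound on the loss $Y_0-J(\mu_{\hat r_n})$ is sharp.

### 4.1. Optimal stopping of the variance

Let $\varphi(x)=x$ or $\varphi(x)=e^x$, and let $J(\mu)$ be the variance of $\varphi$ under $\mu$. With constant $b$ and $\sigma$, the second choice gives the variance of a geometric Brownian motion.

The derivatives of $\varphi$ and $\varphi^2$ are bounded by $2e^{2|x|}$, and their integrals under $\mu_r$ are bounded uniformly in $r$. With $d=d_2(\mu,\mu_r)$, it follows that
$$|J(\mu)-J(\mu_r)|\le C(d+d^2),\qquad0\le J(\mu),\,J(\mu_r)\le C(1+d).$$
Using the first bound for $d\le1$ and the second for $d>1$ gives Assumption 2.1(ii) with $\kappa=2$. Theorem 4.1 therefore covers the finite horizon variance problem. Taking linear combinations with the mean, it also covers the mean-variance problem.

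## 5. Optimal stopping of mean-field SDEs

Consider
$$dX_t=b(t,X_t,\mathbb E[X_t])\,dt+\sigma(t,X_t,\mathbb E[X_t])\,dW_t,\qquad X_0=0.\tag{5.1}$$
We assume that $b,\sigma$ are measurable, Lipschitz in their last two variables uniformly in $t$, and satisfy $|b|\le B$ and $B^{-1}\le\sigma\le B$.

Theorems 3.1 and 3.5 apply directly to independent copies of $X$. They concern $Y_0^{\mathcal R}$. The dynamics is now time-inhomogeneous, and we do not claim that $Y_0^{\mathcal R}=Y_0$.

One may also use the weakly interacting particles
$$dX_t^{j,n}=b(t,X_t^{j,n},\bar X_t^n)\,dt+\sigma(t,X_t^{j,n},\bar X_t^n)\,dW_t^j,\qquad X^{j,n}_0=0,\qquad\bar X^n=\frac1n\sum_jX^{j,n}.$$

**Theorem 5.1.** *Suppose in addition that $\sigma$ does not depend on the mean. Then Theorems 3.1 and 3.5 hold for $\kappa=0$ with $X^{j,n}$ in place of $X^j$. The constants also depend on the Lipschitz constants of $b$ and $\sigma$.*

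*Proof.* We use the relative entropy method for propagation of chaos; see for instance [Lac18]. Let $P^n$ be the law of the interacting system on $[0,T]$, and $P^{\otimes}$ that of $n$ independent copies of $X$.

The synchronous coupling of [Szn91] and Gronwall's inequality give $\sup_{t\le T}\mathbb E|\bar X_t^n-\mathbb E[X_t]|^2\le C/n$. By Girsanov's theorem, the relative entropy satisfies
$$H(P^n\mid P^\otimes)\le Cn\int_0^T\mathbb E|\bar X_t^n-\mathbb E[X_t]|^2\,dt\le C.$$

View $D_n=\sup_rd_0(\mu_r^n,\mu_r)$ as a function of $n$ paths, and write $w^*=\max_{t\le T}|w_t|$. Replacing one path $w$ by $\tilde w$ changes $nD_n$ by at most $w^*+\tilde w^*$.

Under $P^\otimes$, reveal the paths one at a time. The martingale differences $m_j$ of $nD_n$ satisfy $|m_j|\le(X^j)^*+\mathbb E[X^*]$. This bound has Gaussian tails, so the conditional expectation of $e^{m_j/\sqrt n}$ is at most $1+C/n$. The entropy inequality now gives
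$$\mathbb E_{P^n}[\sqrt nD_n]\le H(P^n\mid P^\otimes)+\log\mathbb E_{P^\otimes}\big[e^{\sqrt nD_n}\big]\le C+\mathbb E_{P^\otimes}[\sqrt nD_n].$$
Thus $\mathbb E_{P^n}[D_n]\le C\varepsilon_n$. This is the only estimate on the particles used in the proof of Theorem 3.5. ∎

## References

[Bel11] D. Belomestny, *On the rates of convergence of simulation-based optimization algorithms for optimal stopping problems*, Ann. Appl. Probab. 21 (2011).

[BS78] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

[Cha05] S. Chatterjee, *A simple invariance theorem*, arXiv:math/0508213.

[CM22] D. F. Ciocan and V. V. Mišić, *Interpretable optimal stopping*, Management Sci. 68 (2022).

[COT19] A. M. G. Cox, J. Obłój and N. Touzi, *The Root solution to the multi-marginal embedding problem: an optimal stopping and time-reversal approach*, Probab. Theory Related Fields 173 (2019). Numbering as in arXiv:1505.03169.

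[DM23] B. Djehiche and M. Martini, *Time-inconsistent mean-field optimal stopping: A limit approach*, arXiv:2209.04174, version of March 17, 2023.

[HOZ23] S. Hu, J. Obłój and X. Y. Zhou, *A casino gambling model under cumulative prospect theory: analysis and algorithm*, Management Sci. 69 (2023).

[Lac18] D. Lacker, *On a strong form of propagation of chaos for McKean–Vlasov equations*, Electron. Commun. Probab. 23 (2018).

[Loy70] R. M. Loynes, *Stopping times on Brownian motion: some properties of Root's construction*, Z. Wahrsch. Verw. Gebiete 16 (1970).

[LS89] T. Leighton and P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica 9 (1989).

[Ped11] J. L. Pedersen, *Explicit solutions to some optimal variance stopping problems*, Stochastics 83 (2011).

[PP16] J. L. Pedersen and G. Peskir, *Optimal mean-variance selling strategies*, Math. Financ. Econ. 10 (2016).

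[Roo69] D. H. Root, *The existence of certain stopping times on Brownian motion*, Ann. Math. Statist. 40 (1969).

[Ros76] H. Rost, *Skorokhod stopping times of minimal variance*, Séminaire de Probabilités X, Springer, 1976.

[RT88] W. T. Rhee and M. Talagrand, *Exact bounds for the stochastic upward matching problem*, Trans. Amer. Math. Soc. 307 (1988).

[Sho86] P. W. Shor, *The average-case analysis of some on-line algorithms for bin packing*, Combinatorica 6 (1986).

[Stu23] B. Sturt, *A nonparametric algorithm for optimal stopping based on robust optimization*, Oper. Res. 71 (2023).

[Szn91] A.-S. Sznitman, *Topics in propagation of chaos*, Lecture Notes in Math. 1464, Springer, 1991.

[Tal14] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[TTZ24] M. Talbi, N. Touzi and J. Zhang, *From finite population optimal stopping to mean field optimal stopping*, Ann. Appl. Probab. 34 (2024).

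[XZ13] Z. Q. Xu and X. Y. Zhou, *Optimal stopping under probability distortion*, Ann. Appl. Probab. 23 (2013).

## 6. Appendix

We first prove (3.2) and (3.3), with $Z$ and $K$ as in Section 3.1.

**Lemma 6.1.** *For $-L\le u<v\le L$ there is $\psi=\psi_{u,v}\in C^2[u,v]$ such that*
$$0\le\psi(x)\le K(x-u)(v-x),\qquad\tfrac12\psi''+\theta\psi'\le-1\quad\text{for all }\theta\in[-\Lambda_0,\Lambda].$$
*Consequently (3.2) holds.*

*Proof.* Put $\psi(u)=0$ and
$$\psi'(x)=\frac{e^{2\Lambda(m-x)}-1}{\Lambda}\quad(x\le m),\qquad\psi'(x)=-\frac{e^{2\Lambda_0(x-m)}-1}{\Lambda_0}\quad(x\ge m).$$
By continuity, we can choose $m\in(u,v)$ so that $\psi(v)=0$. The function $\psi$ is concave and $C^2$.

On $[u,m]$ we have $\psi'\ge0$ and $\frac12\psi''+\Lambda\psi'=-1$. On $[m,v]$ we have $\psi'\le0$ and $\frac12\psi''-\Lambda_0\psi'=-1$. This gives the differential inequality.

The formula on $[m,v]$ shows that $|\psi''|\le2e^{4\Lambda_0L}$ there, and that $\psi(m)\le2Le^{4\Lambda_0L}$. Integrating the equation on $[u,m]$ gives $\psi'(u)=2(m-u)+2\Lambda\psi(m)\le K$. Hence $|\psi''|\le K$ on $[u,v]$, with an exponent independent of $\Lambda$. The bound on $\psi$ follows, and Itô's formula gives (3.2). ∎

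The next lemma starts from the observation of Loynes used in Proposition 2.2: the place where a path first stops reveals which of two barriers stopped it.

**Lemma 6.2.** *Inequality (3.3) holds for all discrete barriers $r,r'$.*

*Proof.* Let $\tau,\tau'$ be the hitting times for $Z$. Put $\bar\tau=\tau\vee\tau'$, $\bar r=r\wedge r'$ and $\Gamma=\{x\in[-L,L]:\bar r(x)<\infty\}$. For stopping times $\rho\le\rho'\le\bar\tau$, Itô's formula gives
$$\mathbb E|Z_{\rho'}-Z_\rho|^2\le(1+4L\Lambda)\,\mathbb E[\langle Z\rangle_{\rho'}-\langle Z\rangle_\rho].\tag{6.1}$$
It therefore suffices to bound $\mathbb E|\langle Z\rangle_{\tau'}-\langle Z\rangle_\tau|$ by $Kd_0(\nu_r,\nu_{r'})$.

*Step 1: a finite linear system.* Put $\rho_0=\tau\wedge\tau'$ and
$$\rho_{k+1}=\bar\tau\wedge\inf\{t\ge\rho_k:t\ge\bar r(Z_t),\ Z_t\ne Z_{\rho_k}\}.$$
Then $Z_{\rho_k}\in\Gamma$ and $\rho_k\ge\bar r(Z_{\rho_k})$. Every step but the last moves by at least the minimal spacing of $\Gamma$. So the number of steps has finite mean, by (6.1) and (3.2).

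For $x\in\Gamma\cap(-L,L)$, let $E_{k,x}=\{\rho_k<\bar\tau,\ Z_{\rho_k}=x\}$, and define
$$\mathcal Af(x)=\sum_k\mathbb E\big[f(Z_{\rho_{k+1}})-f(x);\,E_{k,x}\big],\qquad\omega(x)=\sum_k\mathbb E\big[\langle Z\rangle_{\rho_{k+1}}-\langle Z\rangle_{\rho_k};\,E_{k,x}\big].$$
Let $s(x)$ be the sign of $r'(x)-r(x)$. On $E_{k,x}\cap\{\tau<\tau'\}$ we have $r(x)\le\rho_k<r'(x)$, and symmetrically when $\tau'<\tau$. Thus $s(x)$ is the sign of $\tau'-\tau$ on $E_{k,x}$.

If $\omega(x)=0$, all the events $E_{k,x}$ are null. In that case reset $s(x)=0$, and redefine $\mathcal Af(x)$ and $\omega(x)$ using one step of a Brownian motion from $x$ to $\Gamma\setminus\{x\}$. Now $\omega>0$ everywhere, and summing over the steps gives
$$\sum_xs(x)\mathcal Af(x)=\int f\,d(\nu_{r'}-\nu_r),\qquad\sum_xs(x)^2\omega(x)=\mathbb E|\langle Z\rangle_{\tau'}-\langle Z\rangle_\tau|.\tag{6.2}$$
It remains to find a $K$-Lipschitz solution $\phi$ of $\mathcal A\phi=s\omega$.

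*Step 2: a maximum principle.* Insert the interior points of $\Gamma$ into $[-L,L]$ one at a time, in nondecreasing order of $\bar r$. Each insertion splits an interval into two children. Call all intervals so obtained, including $[-L,L]$, *cells*.

If $x\in\Gamma$ is interior to a cell $[u,v]$, then $\bar r(u),\bar r(v)\le\bar r(x)$. A step from $x$ therefore stays in the cell. By Itô's formula,
$$\mathcal A\psi_{u,v}(x)\le-\omega(x),\qquad|\mathcal A\,\mathrm{id}(x)|\le\Lambda\omega(x).$$

Suppose that $f(u)=f(v)=0$ and $|\mathcal Af|\le\alpha\omega$ inside the cell. For $\alpha'>\alpha$ we have $\mathcal A(\pm f-\alpha'\psi_{u,v})>0$, so these functions have no interior maximum on $\Gamma\cap[u,v]$. Hence
$$|f(x)|\le\alpha K_1(x-u)(v-x),\qquad x\in\Gamma\cap[u,v],\tag{6.3}$$
where $K_1\ge1$ is the constant of Lemma 6.1.

Taking $\alpha=0$ shows that the square linear system $\mathcal A\phi=s\omega$, $\phi(\pm L)=0$, has a unique solution. Taking $\alpha=1$ gives $|\phi|\le K_1L^2$.

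*Step 3: the slopes of $\phi$.* For a cell $I$, let $D(I)$ be the slope of the chord of $\phi$ over $I$, and put $U(I)=1+\Lambda|D(I)|$. Apply (6.3) to $\phi$ minus its chord, with $\alpha=U(I)$. For either child $I'$ of $I$, this gives
$$|D(I')-D(I)|\le K_1U(I)\,(|I|-|I'|),$$
and therefore
$$U(I')\le U(I)\big(1+\Lambda K_1(|I|-|I'|)\big).\tag{6.4}$$

If $|I|\ge1/K_1$, then $|D(I)|\le2K_1^2L^2$. Now follow a decreasing chain of cells. The step to the first cell shorter than $1/K_1$ multiplies $U$ by at most $1+2L\Lambda K_1$. In all later steps together, the length decreases by less than $1/K_1$, so by (6.4) they multiply $U$ by at most $e^\Lambda$.

Thus $|D(I)|\le K$ for every cell. Neighboring points of $\Gamma$ bound a cell, so the linear interpolation of $\phi$ is $K$-Lipschitz. Taking $f=\phi$ in (6.2) completes the proof. ∎

Finally, we state the results quoted from [Tal14]. An increasing sequence of partitions $(\mathcal A_k)$ of a set $H$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. Let $A_k(t)$ be the cell containing $t$, and put
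$$\gamma_2(H,d)=\inf\sup_{t\in H}\sum_{k\ge0}2^{k/2}\operatorname{diam}_dA_k(t),$$
the infimum being over admissible sequences. All constants below are universal.

**(T1)** (Bernstein's inequality and chaining with two distances; [Tal14, Section 2.2].) If $\mathcal H$ is a finite class of functions bounded by $M$ and containing $0$, then
$$\mathrm{Rad}_n(\mathcal H;Z)\le C\big(\sqrt n\,\gamma_2(\mathcal H,L^2(\mathbb P_Z))+M\log|\mathcal H|\big).$$

**(T2)** (A consequence of the ellipsoid theorem; [Tal14, Section 4.1].) The piecewise linear $1$-Lipschitz functions on $[0,1]$ which vanish at both ends have an admissible sequence with
$$\sup_\zeta\sum_{k\ge0}\big(2^k\operatorname{diam}_{L^2}A_k(\zeta)\big)^2\le C.$$

**(T3)** (Sudakov's minoration with concentration; [Tal14, Section 2.4].) Let $G$ be a centered Gaussian process with its canonical distance. Let $t_1,\dots,t_p$ be $\alpha$-separated, and let $H_i$ be a nonempty finite subset of the ball of radius $\delta$ about $t_i$. Then
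$$\mathbb E\max_{\cup_iH_i}G\ge(c\alpha-C\delta)\sqrt{\log p}+\min_i\mathbb E\max_{H_i}G.$$
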